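\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ia}{\mathcal{I}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Pa}{\mathcal{P}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sd}{sd}
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
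\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\begin{document}

\title{Dimension-free entropic continuity bounds for conditional cumulants,
with applications to Schr\"odinger and Sinkhorn bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Del Moral's entropic continuity theorem compares the conditional means and covariances of two Markov transitions, one of which satisfies a quadratic transportation cost inequality. Its covariance bound contains a trace that grows with the dimension. We remove this dependence, with optimal constants. We then extend the theorem to conditional cumulants of every order, with dimension-free constants, when the second transition satisfies a Poincar\'e inequality. These bounds have the optimal order in all Schatten norms of index $p>2$. In Frobenius norm they are optimal up to a power of the logarithm of the entropy, and this factor disappears for models that are log-concave at infinity.

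The proof interpolates between the cumulants of two measures along a stationary proximal sampler. As an application, all derivatives of the Sinkhorn potentials converge exponentially fast in quadratic mean, and the dimension enters only through the initial entropy.
\end{abstract}

\section{An entropic continuity theorem for cumulants}

In entropic optimal transport with a Gaussian reference transition, the derivatives of the potentials are expressed by the conditional cumulants of the bridges. The convergence of Sinkhorn's algorithm, on the other hand, is usually measured by the relative entropy between bridges~\cite{ccgt,dp,dj}. It is therefore useful to know how well relative entropy controls conditional cumulants, especially in high dimension.

Del Moral~\cite[Theorem 1.1]{dm} treated the first two cumulants. Write $m_{\Ka}(x)$ and $\sigma_{\Ka}(x)$ for the mean and the covariance matrix of $\delta_x\Ka=\Ka(x,\cdot)$, where $\Ka$ is a Markov transition on $\RR^d$. Given a second transition $\La$ and a probability measure $\mu$, set
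$$
H:=\Ha(\mu\times\La~|~\mu\times\Ka)\quad\mbox{with}\quad(\mu\times\Ka)(d(x,y)):=\mu(dx)\Ka(x,dy).
$$
If $\Ka$ satisfies the transportation cost inequality $\TT_2(\rho)$, his theorem gives $\vertiii{m_{\Ka}-m_{\La}}_{2,\mu}^2\leq 2\rho H$ and
\begin{equation}\label{old}
\vertiii{\sigma_{\Ka}-\sigma_{\La}}_{1,\mu}\leq 4\rho H+c_{\mu,\La}\,(8\rho H)^{1/2}
\quad\mbox{with}\quad c_{\mu,\La}^2:=\int\mu(dx)\tr(\sigma_{\La}(x)).
\end{equation}
Here $\vertiii{\cdot}_{q,\mu}$ is the $\LL_q(\mu)$-norm of the Frobenius norm. The bound on the means is attained by Gaussian translations. The constant $c_{\mu,\La}$, however, is typically of order $\sqrt d$.

Greco and Tamanini~\cite{gt} obtained $\LL_1$-estimates for the Hessians of entropic potentials by stochastic control, and their explicit constants also contain the dimension. Carlier, Chizat and Laborde~\cite{ccl} proved the stability of higher derivatives for bounded smooth costs. Dimension-free bounds on the moments and cumulants of a \emph{single} measure appear in~\cite{ks,ll}, and they are central to the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture~\cite{bk,bkl}. For \emph{two} measures, Gelbrich's inequality~\cite{gelbrich} controls the first two cumulants by the Wasserstein distance.

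We know of no earlier dimension-free bound of nearly linear order for the higher cumulants of two general Poincar\'e measures. The difficulty lies at large distances. At Wasserstein distance $w$, expanding the $k$-th cumulant along a coupling produces terms of size $w^k$, while estimating the two cumulants separately gives $\sqrt d$. Neither is close to $w$ when $1\ll w\ll\sqrt d$.

Our statements use the following terminology, which is completed in Section~\ref{sec-not}. The cumulant tensors of a measure $\nu$ and of a transition $\Ka$ are
$$
\kappa_k(\nu):=\nabla^k\Lambda_\nu(0)\quad\mbox{and}\quad\kappa_{k,\Ka}(x):=\kappa_k(\delta_x\Ka),
\quad\mbox{where}\quad\Lambda_\nu(t):=\log\int\nu(dy)\,e^{t'y}.
$$
Thus $\kappa_{1,\Ka}=m_{\Ka}$ and $\kappa_{2,\Ka}=\sigma_{\Ka}$. We write $\Vert T\Vert_{(p)}$ for the Schatten $p$-norm of a $k$-tensor $T$ viewed as a $d\times d^{k-1}$ matrix, and $PI(\rho)$ for the Poincar\'e inequality with constant $\rho$. A measure $\pi$ satisfies the reflection sub-Gaussian condition $RS(\rho)$ if two independent variables $Y,\overline Y$ with law $\pi$ satisfy, almost surely,
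\begin{equation}\label{RS}
\EE\left(e^{\theta'(Y-\overline Y)}~|~Y+\overline Y\right)\leq e^{\rho\Vert\theta\Vert^2}\quad\mbox{for all }\theta\in\RR^d.
\end{equation}
This condition holds for bounded perturbations of strongly log-concave measures (Lemma~\ref{lem-curv}). Constants denoted by $c_k$ or $c_{k,p}$ depend only on their indices and may change from line to line.

\begin{theo}\label{theo-1}
Let $\Ka$ satisfy $\TT_2(\rho)$, and let $\mu$ and $\La$ be such that $H<\infty$.
\begin{enumerate}
\item[(i)] With $\overline c^{\,2}:=\int\mu(dx)\min(\Vert\sigma_{\Ka}(x)\Vert_2,\Vert\sigma_{\La}(x)\Vert_2)$ we have
\begin{equation}\label{eq-cov}
\vertiii{\sigma_{\Ka}-\sigma_{\La}}_{1,\mu}\leq 2\rho H+\overline c\,(8\rho H)^{1/2}\leq\rho\left(2H+\sqrt{8H}\right).
\end{equation}
\item[(ii)] If $\La$ satisfies $PI(\rho)$, then for any $k\geq2$, $2<p<\infty$ and $2\leq q\leq p$ we have
\begin{align}
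\vertiii{\kappa_{k,\Ka}-\kappa_{k,\La}}_{1,\mu}&\leq c_k\,\rho^{k/2}\,\sqrt H\,\log^{k/2}(e+H),\label{eq-F}\\
\int\mu(dx)\,\Vert\kappa_{k,\Ka}(x)-\kappa_{k,\La}(x)\Vert_{(p)}^q&\leq c_{k,p}\,\rho^{kq/2}\,H.\label{eq-S}
\end{align}
\item[(iii)] If $\La$ satisfies $PI(\rho)$ and $\Ka$ satisfies $RS(\rho)$, then for any $k\geq1$ we have
\begin{equation}\label{eq-R}
\vertiii{\kappa_{k,\Ka}-\kappa_{k,\La}}_{2,\mu}\leq(k-1)!~(2\rho)^{k/2}\,\sqrt{2H}.
\end{equation}
\end{enumerate}
\end{theo}

Since $\overline c\leq c_{\mu,\La}$, assertion (i) improves (\ref{old}) under the same hypothesis. Its proof is elementary. The main result is assertion (ii), which follows from a Wasserstein continuity theorem for cumulants.

\begin{theo}\label{theo-2}
Let $\nu$ and $\pi$ satisfy $PI(1)$ on $\RR^d$, and let $w:=\Da_2(\nu,\pi)$ be their $2$-Wasserstein distance. Then
\begin{align}
\Vert\kappa_k(\nu)-\kappa_k(\pi)\Vert_F&\leq c_k\,w\,\log^{k/2}(e+w)&&(k\geq1),\label{W-F}\\
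\Vert\kappa_k(\nu)-\kappa_k(\pi)\Vert_{(p)}&\leq c_{k,p}\,\min(w,w^{2/p})&&(k\geq2,~2<p<\infty).\label{W-S}
\end{align}
\end{theo}

Proposition~\ref{prop-sharp} shows that the constants $2$ and $\sqrt8$ in (\ref{eq-cov}) and the range of $q$ in (\ref{eq-S}) are optimal, and that some hypothesis on $\La$ is necessary for $k\geq3$. It also shows that (\ref{eq-F}) has the right order up to the logarithmic factor. For $k\geq3$ we do not know whether this factor can always be removed without condition (\ref{RS}).

\section{Some notation and standard facts}\label{sec-not}

Vectors are columns and $v'$ is the transpose of $v$. The Frobenius norm $\Vert T\Vert_F$ of a tensor is the Euclidean norm of its entries. Viewing $T$ as a matrix whose rows are labelled by the first index, $\Vert T\Vert_2$ is its spectral norm and $\Vert T\Vert_{(p)}$ is the $\ell_p$-norm of its singular values. For $p\geq2$,
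\begin{equation}\label{interp}
\Vert T\Vert_{(p)}\leq\Vert T\Vert_F^{2/p}\,\Vert T\Vert_2^{1-2/p}\leq\Vert T\Vert_F.
\end{equation}
For a random tensor $\zeta$ we set $\Vert\zeta\Vert_{\LL_2}^2:=\EE\Vert\zeta\Vert_F^2$ and $\sd(\zeta):=\Vert\zeta-\EE\zeta\Vert_{\LL_2}$. Relative entropy is denoted by $\Ha(\cdot~|~\cdot)$ and mutual information by $\Ia(\cdot\,;\cdot)$.

A probability measure $\pi$ satisfies $\TT_2(\rho)$, respectively $PI(\rho)$, if
$$
\Da_2(\nu,\pi)^2\leq2\rho\,\Ha(\nu~|~\pi),\qquad\mbox{respectively}\qquad\var_\pi(f)\leq\rho\,\pi(\Vert\nabla f\Vert^2),
$$
for all probability measures $\nu$, respectively all smooth $f\in\LL_2(\pi)$. A transition $\Ka$ satisfies one of our conditions if every $\delta_x\Ka$ does. We use the following facts~\cite{bgl,bogl,ov}. The inequality $\TT_2(\rho)$ implies $PI(\rho)$. A measure satisfying $PI(\rho)$ has an exponential moment, and its covariance matrix is at most $\rho I$. The Gaussian measure $\Na(0,\rho I)$ satisfies $\TT_2(\rho)$. The convolution of a $PI(\rho_1)$ measure and a $PI(\rho_2)$ measure satisfies $PI(\rho_1+\rho_2)$.

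Functions of $t\in\RR^d$ are handled as formal power series, with expectations taken coefficient by coefficient, and we usually omit the argument $t$. The $j$-th coefficient of $F$ is $[F]_j:=\nabla^jF(0)/j!$, so that
$$
\Vert[\nabla F]_{j-1}\Vert_F=j\,\Vert[F]_j\Vert_F\qquad\mbox{and}\qquad[\nabla\Lambda_\nu]_{k-1}=\kappa_k(\nu)/(k-1)!.
$$
For a series $F(t_1,\ldots,t_m)$, the $j$-th coefficient of $F(t,\ldots,t)$ is obtained by summing and symmetrizing the mixed coefficients of degrees $(i_1,\ldots,i_m)$ with $i_1+\cdots+i_m=j$. Symmetrization is an orthogonal projection, so the Frobenius norm of this coefficient is at most the sum of the norms of these mixed coefficients. We call this the \emph{product rule}.

Finally, for a random vector $X$ with law $\nu$ we set
$$
e_X(t):=\exp\left(t'X-\Lambda_\nu(t)\right).
$$
Then $\EE(e_X)=1$, $\EE(Xe_X)=\nabla\Lambda_\nu$ and $\nabla e_X=(X-\nabla\Lambda_\nu)\,e_X$. If $X$ and $Y$ are independent, then $e_{X+Y}=e_Xe_Y$.

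\section{Proof of Theorems~\ref{theo-1} and~\ref{theo-2}}

\subsection{Some preliminary estimates}

The first lemma uses the decomposition of~\cite[Lemma 3.1]{dm}, with a sharper treatment of the cross terms. It could also be derived from~\cite{gelbrich}.

\begin{lem}\label{lem-cov}
If $\nu$ and $\pi$ have covariance matrices $\sigma_\nu$ and $\sigma_\pi$, and $w=\Da_2(\nu,\pi)$, then
$$
\Vert\sigma_\nu-\sigma_\pi\Vert_F\leq w^2+2w\,\min(\Vert\sigma_\nu\Vert_2,\Vert\sigma_\pi\Vert_2)^{1/2}.
$$
\end{lem}
\begin{proof}
Center the two coordinates of an optimal coupling of $(\nu,\pi)$, call them $X$ and $Y$, and set $Z:=X-Y$. Then
$$
\sigma_\nu-\sigma_\pi=\EE(ZZ')+\EE(ZY')+\EE(YZ')\quad\mbox{and}\quad\Vert\EE(ZZ')\Vert_F\leq\EE\Vert Z\Vert^2\leq w^2.
$$
For any matrix $M$ we have $\EE(Z'MY)\leq w\,\tr(M\sigma_\pi M')^{1/2}\leq w\Vert\sigma_\pi\Vert_2^{1/2}\Vert M\Vert_F$. Hence $\Vert\EE(ZY')\Vert_F\leq w\Vert\sigma_\pi\Vert_2^{1/2}$. The roles of $\nu$ and $\pi$ can be exchanged.
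\end{proof}

The coefficients of $e_X$ are the Appell polynomials of $X$. The next bound is a known consequence of the iterated Poincar\'e inequality; see~\cite{ks,ll}, and also~\cite{bk}.

\begin{lem}\label{lem-appell}
Let the law of $X$ satisfy $PI(\rho)$, and let $\zeta$ be any square integrable random tensor on the same probability space. For any $j\geq0$,
$$
\Vert[\EE(\zeta\,e_X)]_j\Vert_F\leq\rho^{j/2}\,\Vert\zeta\Vert_{\LL_2}.
$$
For $j\geq1$ we may replace $\Vert\zeta\Vert_{\LL_2}$ by $\sd(\zeta)$.
\end{lem}
\begin{proof}
Let $\nu$ be the law of $X$. For a symmetric $j$-tensor $T$, set $q_T(x):=\langle T,[e^{t'x-\Lambda_\nu(t)}]_j\rangle$. If $j\geq1$, then $\EE\,q_T(X)=0$ and $\partial_iq_T=q_{T_i}$, where $T_i$ is the slice of $T$ with first index $i$. By induction on $j$,
$$
\EE\,q_T(X)^2\leq\rho\sum_i\EE\,q_{T_i}(X)^2\leq\rho^j\Vert T\Vert_F^2.
$$
For real $\zeta$, take $T=[\EE(\zeta e_X)]_j$ and apply the Cauchy--Schwarz inequality to $\Vert T\Vert_F^2=\EE(\zeta\,q_T(X))$. The general case follows by summing over the entries of $\zeta$. Centering $\zeta$ changes only the coefficient of degree $0$.
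\end{proof}

The third lemma says that, at a suitable noise level, a little side information changes a posterior mean only a little. Selecting the level by averaging is a familiar device in Bayesian inference; compare~\cite{montanari}.

\begin{lem}\label{lem-info}
Let $Y$ be a square integrable random vector, let $\xi$ be another random vector, and let $G\sim\Na(0,I)$ be independent of $(Y,\xi)$. There is $s\in[1,2]$ such that $S:=Y+\sqrt s\,G$ satisfies
$$
\Vert\EE(Y|S,\xi)-\EE(Y|S)\Vert_{\LL_2}^2\leq4\,\Ia(Y;\xi).
$$
\end{lem}
\begin{proof}
Set $S^\lambda:=Y+G/\sqrt\lambda$. The formula of Guo, Shamai and Verd\'u~\cite{gsv} states that
$$
\Ia(Y;S^1)=\frac12\int_0^1\Vert Y-\EE(Y|S^\lambda)\Vert_{\LL_2}^2\,d\lambda.
$$
Subtract the same formula applied conditionally on $\xi$. By orthogonality, and since $\xi$ and $S^1$ are independent given $Y$,
$$
\frac12\int_0^1\Vert\EE(Y|S^\lambda,\xi)-\EE(Y|S^\lambda)\Vert_{\LL_2}^2\,d\lambda
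=\Ia(Y;S^1)-\Ia(Y;S^1|\xi)=\Ia(\xi;S^1)\leq\Ia(Y;\xi).
$$
The integrand is therefore at most $4\,\Ia(Y;\xi)$ for some $\lambda\in[1/2,1]$. Take $s=1/\lambda$.
\end{proof}

\subsection{A stationary proximal sampler}

Until the end of Section~\ref{sec-W}, $\nu$ and $\pi$ satisfy $PI(1)$ and $(X,Y_0)$ is an optimal coupling of $(\nu,\pi)$. We set
$$
Z:=X-Y_0,\qquad w:=\Vert Z\Vert_{\LL_2},\qquad\Theta:=\Lambda_\nu-\Lambda_\pi.
$$
Let $s_n\in[1,2]$, $n\geq1$, be deterministic step sizes, to be chosen later. We run the proximal sampler of~\cite{lst,ccsw} with target $\pi$, starting from $Y_0$. At step $n$, draw $G_n\sim\Na(0,s_nI)$ independently of the past, which includes $X$, and set $S_n:=Y_{n-1}+G_n$. Then draw $Y_n$ from the conditional law of $Y_{n-1}$ given $S_n$, independently of the past given $S_n$. Every $Y_n$ has law $\pi$, and the chain is independent of $X$ given $Y_0$. Put
$$
\widehat G_n:=S_n-Y_n,\qquad\Gamma_n:=G_1+\cdots+G_n,\qquad\widehat\Gamma_n:=\widehat G_1+\cdots+\widehat G_n.
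$$
The triples $(Y_{n-1},S_n,Y_n)$ and $(Y_n,S_n,Y_{n-1})$ have the same law. Hence the reversed chain $(Y_n,S_n,\ldots,S_1,Y_0)$ is a sampler of the same kind, with step sizes $s_n,\ldots,s_1$ and noises $\widehat G_n,\ldots,\widehat G_1$. In particular, $\widehat\Gamma_n$ is independent of $Y_n$ and has the law of $\Gamma_n$. Summing the identities $Y_{l-1}+G_l=Y_l+\widehat G_l$ gives
\begin{equation}\label{conserv}
Y_0+\Gamma_n=Y_n+\widehat\Gamma_n\qquad\mbox{and}\qquad e_{Y_0}\,e_{\Gamma_n}=e_{Y_n}\,e_{\widehat\Gamma_n}.
\end{equation}

We need the sampler to forget its initial condition even when it is weighted by a polynomial in the noise. For a tensor-valued $\phi\in\LL_2(\pi)$, consider the random series
$$
Q_n\phi:=\EE\big(\phi(Y_n)\,e_{\Gamma_n}~|~Y_0\big)\qquad\mbox{and}\qquad
\widehat Q_n\phi:=\EE\big(\phi(Y_0)\,e_{\widehat\Gamma_n}~|~Y_n\big).
$$
We write $\sd(\phi)$ for $\sd(\phi(Y_0))$. The case $j=0$ of the next lemma is the known contraction of the proximal sampler~\cite{ccsw}.

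\begin{lem}\label{lem-mix}
For any $n,j\geq0$, both $\sd([Q_n\phi]_j)$ and $\sd([\widehat Q_n\phi]_j)$ are at most $2^{-n}(3n+3)^j\sd(\phi)$.
\end{lem}
\begin{proof}
By time reversal it suffices to treat $Q_n$. Set $P_{l,i}\phi(y):=[\EE(\phi(Y_l)e_{G_l}|Y_{l-1}=y)]_i$. We claim that
\begin{equation}\label{onestep}
\sd(P_{l,i}\phi)\leq\tfrac12\,3^i\,\sd(\phi).
\end{equation}
For $i\geq1$, the operator $P_{l,i}$ annihilates constants, so we may center $\phi$. Lemma~\ref{lem-appell}, applied to $G_l$ conditionally on $Y_{l-1}$, then gives the factor $2^{i/2}\leq3^i/2$.

For $i=0$, let $f$ be a bounded real function and $\psi(y):=\EE f(y+G_l)$. We have $\nabla\psi(y)=s_l^{-1}\EE((f(y+G_l)-\psi(y))\,G_l)$, so that $\Vert\nabla\psi(y)\Vert^2\leq\var f(y+G_l)$. By $PI(1)$,
$$
\var\psi(Y_{l-1})\leq\EE\var(f(S_l)|Y_{l-1})=\var f(S_l)-\var\psi(Y_{l-1}).
$$
Thus the map $f\mapsto\psi$ has norm at most $2^{-1/2}$ between the centered $\LL_2$ spaces of $S_l$ and $Y_{l-1}$. The operator $P_{l,0}$ is this map composed with its adjoint, which proves (\ref{onestep}).

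By the Markov property, the mixed coefficients of $\EE(\phi(Y_n)\prod_le_{G_l}(t_l)|Y_0)$ are the tensors $P_{1,i_1}\cdots P_{n,i_n}\phi(Y_0)$. At most $(n+1)^j$ of them have total degree $j$, and by (\ref{onestep}) each of these has standard deviation at most $2^{-n}3^j\sd(\phi)$. The product rule completes the proof.
\end{proof}

\subsection{An interpolation between cumulants}

Let $A$ be an event determined by $Z$. Define the vector-valued series
\begin{equation}\label{def-Psi}
\Psi_n:=\EE\big(1_A\,(Y_n-\nabla\Lambda_\pi)\,e_X\,e_{\Gamma_n}\big),\qquad n\geq0.
\end{equation}
Since $Y_0-\nabla\Lambda_\pi=\nabla\Theta+(X-\nabla\Lambda_\nu)-Z$, we have
\begin{equation}\label{Psi0}
\Psi_0=a\,\nabla\Theta+\nabla a-\EE(1_A\,Z\,e_X)\qquad\mbox{with}\qquad a:=\EE(1_A\,e_X).
\end{equation}
So $\Psi_0$ carries the differences of the cumulants. We show that each increment of $\Psi_n$ grows only linearly in $w$, and that $\Psi_n$ tends to $0$ exponentially fast.

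\begin{lem}\label{lem-inc}
Given $A$, the step sizes can be chosen so that, for all $n,k\geq1$,
$$
\Vert[\Psi_{n-1}-\Psi_n]_{k-1}\Vert_F\leq2\,(4n)^{(k-1)/2}\left(1+\frac w{\sqrt n}\right).
$$
\end{lem}
\begin{proof}
Suppose that $s_1,\ldots,s_{n-1}$ have been chosen. Let $N\sim\Na(0,nI)$ be independent of all other variables, and set
$$
\xi:=\big(\widehat\Gamma_{n-1},\,Z+N,\,1_A\big).
$$
The law of $(Y_{n-1},\xi)$ does not depend on $s_n$, and this pair is independent of $G_n$. Recall that $Y_{n-1}$ and $\widehat\Gamma_{n-1}$ are independent. The chain rule and the data processing inequality give
$$
\Ia(Y_{n-1};\xi)\leq\Ia\big(Y_{n-1};Z+N~|~\widehat\Gamma_{n-1}\big)+\log2\leq\Ia(Z;Z+N)+\log2\leq\frac{w^2}{2n}+\log2.
$$
The last step uses $\Ia(Z;Z+N)\leq\EE\,\Ha(\Na(Z,nI)~|~\Na(0,nI))$. By Lemma~\ref{lem-info} we can choose $s_n$ so that
$$
D:=\EE(Y_{n-1}|S_n,\xi)-\EE(Y_{n-1}|S_n)\qquad\mbox{satisfies}\qquad\Vert D\Vert_{\LL_2}\leq2\left(1+w/\sqrt n\right).
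$$

Now let $R:=X+\Gamma_n+N$. The variables $X,G_1,\ldots,G_n,N$ are independent, so the law of $R$ satisfies $PI(4n)$ and $e_R=e_X\,e_{\Gamma_{n-1}}e_{G_n}e_N$. Integrating out the independent factors, we see that $\Psi_m=\EE(1_A(Y_m-\nabla\Lambda_\pi)e_R)$ for both $m=n-1$ and $m=n$.

By (\ref{conserv}), $R=(Z+N)+\widehat\Gamma_{n-1}+S_n$ is a function of $(S_n,\xi)$. By construction, $\EE(Y_n|S_n,\xi)=\EE(Y_{n-1}|S_n)$. Therefore
$$
\Psi_{n-1}-\Psi_n=\EE\big(1_A\,(Y_{n-1}-Y_n)\,e_R\big)=\EE(1_A\,D\,e_R),
$$
and Lemma~\ref{lem-appell} gives the result.
\end{proof}

\begin{lem}\label{lem-term}
The following bounds hold for any step sizes in $[1,2]$ and all $n,j\geq0$.
\begin{enumerate}
\item[(a)] If $A=\{\Vert Z\Vert\leq r\}$ with $r:=1+2w$, then $\Vert[e^{\Theta}\Psi_n]_j\Vert_F\leq c_j\,(n+1)^j\,2^{-n}\,r^j\,w$.
\item[(b)] If $A$ is the whole space, then $\Vert[\Psi_n]_j\Vert_2\leq c_j\,(n+1)^j\,2^{-n}$, the rows being labelled by the components of $\Psi_n$.
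\end{enumerate}
\end{lem}
\begin{proof}
(a) By Markov's inequality,
\begin{equation}\label{PA}
\sd(1_A)^2\leq\PP(A^c)\leq\min(w^2,1/4).
\end{equation}
Let $\phi(Y_0):=\EE(1_A\,e^{t'Z}|Y_0)$. Its coefficients satisfy $\sd([\phi]_i)\leq r^iw$. For $i=0$ this follows from (\ref{PA}), and for $i\geq1$ from $1_A\Vert Z\Vert^i\leq r^{i-1}\Vert Z\Vert$. By (\ref{conserv}),
$$
e^\Theta\,e_X\,e_{\Gamma_n}=e^{t'Z}\,e_{Y_0}\,e_{\Gamma_n}=e^{t'Z}\,e_{Y_n}\,e_{\widehat\Gamma_n}.
$$
Since $Z$ is independent of the chain given $Y_0$, we obtain
$$
e^\Theta\,\Psi_n=\EE\big(\phi(Y_0)\,e_{\widehat\Gamma_n}\,\nabla e_{Y_n}\big).
$$
Consider the mixed coefficient of degrees $(i,l,m)$ in these three factors. It equals $[\nabla\EE(\zeta\,e_{Y_n})]_m$ with $\zeta:=[\widehat Q_n[\phi]_i]_l$. By Lemmas~\ref{lem-appell} and~\ref{lem-mix}, its norm is at most
$$
(m+1)\,\sd(\zeta)\leq(m+1)\,2^{-n}(3n+3)^l\,r^iw.
$$
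Summing over $i+l+m=j$ proves (a).

(b) Let $u$ be a unit vector and $\phi(y):=u'y$, so that $\sd(\phi)\leq1$. By the independence of $Y_n$ and $\widehat\Gamma_n$, and by (\ref{conserv}),
$$
u'\nabla\Lambda_\pi=\EE\big(\phi(Y_n)\,e_{Y_n}e_{\widehat\Gamma_n}\big)=\EE\big(\phi(Y_n)\,e_{Y_0}e_{\Gamma_n}\big).
$$
Consequently $u'\Psi_n=\EE((e_X-e_{Y_0})\,Q_n\phi)$. As $\EE(e_X-e_{Y_0})=0$, we may center the coefficients of $Q_n\phi$. Lemma~\ref{lem-appell}, applied to $X$ and to $Y_0$, then yields
$$
\Vert[u'\Psi_n]_j\Vert_F\leq2\sum_{0\leq l\leq j}\sd([Q_n\phi]_l).
$$
Apply Lemma~\ref{lem-mix} and take the supremum over $u$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo-2}}\label{sec-W}

{\bf Proof of (\ref{W-F}).} Set $L:=\log(e+w)$. We prove that $\Vert[\Theta]_k\Vert_F\leq c_kwL^{k/2}$ by induction on $k\geq1$. Assume this bound at the orders $1\leq j<k$, which is no assumption when $k=1$. Take $A$ and $r$ as in Lemma~\ref{lem-term}(a), take the step sizes given by Lemma~\ref{lem-inc}, and set
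$$
n:=\lfloor4k\log_2r\rfloor\leq c_k\min(w,L).
$$

We first bound $\Psi_n$. We have $[\Theta]_0=0$, and $\Vert[\Theta]_j\Vert_F\leq c_kr^2$ for $1\leq j<k$. Hence $\Vert[e^{-\Theta}]_j\Vert_F\leq c_kr^{2j}$ for $j<k$. Lemma~\ref{lem-term}(a) and the product rule give
$$
\Vert[\Psi_n]_{k-1}\Vert_F\leq c_k\,(n+1)^k\,2^{-n}\,r^{2k}\,w\leq c_k\,w,
$$
because $2^{-n/2}r^{2k}\leq\sqrt2$ and $(n+1)^k2^{-n/2}\leq c_k$.

We next sum the increments. For $1\leq l\leq n$ we have $\sqrt l\leq n\leq c_kw$, and thus $1+w/\sqrt l\leq c_kw/\sqrt l$. By Lemma~\ref{lem-inc},
$$
\Vert[\Psi_0]_{k-1}\Vert_F\leq c_kw+c_kw\sum_{1\leq l\leq n}l^{k/2-1}\leq c_k\,w\,L^{k/2}.
$$

Finally we use (\ref{Psi0}). By (\ref{PA}) and Lemma~\ref{lem-appell}, we have $[a]_0\geq3/4$ and $\Vert[a]_j\Vert_F\leq\min(w,1)$ for $j\geq1$. The same lemma gives $\Vert[\EE(1_AZe_X)]_{k-1}\Vert_F\leq w$. Taking the coefficient of degree $k-1$ in (\ref{Psi0}), we find
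$$
\frac{3k}4\,\Vert[\Theta]_k\Vert_F\leq\Vert[\Psi_0]_{k-1}\Vert_F+(k+1)\,w+\sum_{1\leq j<k}j\,\Vert[\Theta]_j\Vert_F\leq c_k\,w\,L^{k/2}.
$$
This closes the induction.

\medskip
\noindent{\bf Proof of (\ref{W-S}).} For $w\leq1$ the claim follows from (\ref{W-F}) and (\ref{interp}). Let $w\geq1$, let $A$ be the whole space, and take the corresponding step sizes from Lemma~\ref{lem-inc}. Now $a=1$, and $[\Psi_n]_{k-1}\to0$ by Lemma~\ref{lem-term}(b). Hence (\ref{Psi0}) gives
$$
\frac{\kappa_k(\nu)-\kappa_k(\pi)}{(k-1)!}=\sum_{n\geq0}T_n,\quad\mbox{with}\quad T_0:=[\EE(Ze_X)]_{k-1}\quad\mbox{and}\quad T_n:=[\Psi_{n-1}-\Psi_n]_{k-1}.
$$
For every $n\geq0$ we have
$$
\Vert T_n\Vert_F\leq c_k\,(n+1)^k\,w\qquad\mbox{and}\qquad\Vert T_n\Vert_2\leq c_k\,(n+1)^k\,2^{-n}.
$$
For $n\geq1$ these bounds come from Lemmas~\ref{lem-inc} and~\ref{lem-term}(b). For $n=0$ they come from Lemma~\ref{lem-appell}, since $k\geq2$ and $\sd(u'Z)\leq2$ for every unit vector $u$. By (\ref{interp}),
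$$
\sum_{n\geq0}\Vert T_n\Vert_{(p)}\leq c_k\,w^{2/p}\sum_{n\geq0}(n+1)^k\,2^{-n(1-2/p)}\leq c_{k,p}\,w^{2/p}.
$$
Theorem~\ref{theo-2} is proved.\qed

\subsection{Proof of Theorem~\ref{theo-1}}

Set $h(x):=\Ha(\delta_x\La~|~\delta_x\Ka)$, so that $\mu(h)=H$. Fix $x$ with $h(x)<\infty$ and write $\nu:=\delta_x\La$ and $\pi:=\delta_x\Ka$. Then $\Da_2(\nu,\pi)^2\leq2\rho\,h(x)$, and $\pi$ satisfies $PI(\rho)$.

(i) Apply Lemma~\ref{lem-cov}, integrate in $x$ and use the Cauchy--Schwarz inequality. The second bound in (\ref{eq-cov}) follows from $\Vert\sigma_{\Ka}(x)\Vert_2\leq\rho$.

(ii) After dilation by $\rho^{-1/2}$, both measures satisfy $PI(1)$, their distance is $w\leq\sqrt{2h(x)}$, and their $k$-th cumulants are divided by $\rho^{k/2}$. Since $\min(w,w^{2/p})^q\leq w^2$ for $2\leq q\leq p$, integrating the $q$-th power of (\ref{W-S}) gives (\ref{eq-S}). By (\ref{W-F}) and the Cauchy--Schwarz inequality,
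$$
\rho^{-k/2}\vertiii{\kappa_{k,\Ka}-\kappa_{k,\La}}_{1,\mu}\leq c_k\,\mu\big(\sqrt h\,\log^{k/2}(e^k+h)\big)\leq c_k\sqrt H~\mu\big(\log^k(e^k+h)\big)^{1/2}.
$$
The function $u\mapsto\log^k(e^k+u)$ is concave on $[0,\infty)$, so Jensen's inequality gives (\ref{eq-F}).

(iii) Let $X\sim\nu$ and $Y,\overline Y\sim\pi$ be independent. Set $S:=X+\overline Y$ and $B:=\EE(X-\overline Y|S)$. Then
$$
\EE(B\,e_S)=\EE\big((X-\overline Y)\,e_X\,e_{\overline Y}\big)=\nabla\Lambda_\nu-\nabla\Lambda_\pi.
$$
The law of $S$ satisfies $PI(2\rho)$, so Lemma~\ref{lem-appell} gives
\begin{equation}\label{refl}
\Vert\kappa_k(\nu)-\kappa_k(\pi)\Vert_F\leq(k-1)!~(2\rho)^{(k-1)/2}\,\Vert B\Vert_{\LL_2}.
\end{equation}
Let $g(s)$ be the relative entropy of the law of $X-\overline Y$ given $X+\overline Y=s$ with respect to the law of $Y-\overline Y$ given $Y+\overline Y=s$. The chain rule gives $\EE\,g(S)\leq\Ha(\nu\otimes\pi~|~\pi\otimes\pi)=h(x)$. As in~\cite{bg}, the variational formula for entropy and (\ref{RS}) yield $\theta'B\leq g(S)+\rho\Vert\theta\Vert^2$ for all $\theta$. Thus $\Vert B\Vert^2\leq4\rho\,g(S)$ and $\Vert B\Vert_{\LL_2}^2\leq4\rho\,h(x)$. Inserting this in (\ref{refl}), squaring and integrating in $x$ proves (\ref{eq-R}).\qed

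\subsection{Optimality of the estimates}

\begin{prop}\label{prop-sharp}
\begin{enumerate}
\item[(a)] Suppose that $\vertiii{\sigma_{\Ka}-\sigma_{\La}}_{1,\mu}\leq\rho\,(C_1H+C_2\sqrt H)$ holds in every dimension under the hypothesis of Theorem~\ref{theo-1}(i), with $C_1,C_2\geq0$. Then $C_1\geq2$ and $C_2\geq\sqrt8$.
\item[(b)] For $k\geq3$, the hypothesis $\TT_2(\rho)$ on $\Ka$ alone gives no bound on $\kappa_{k,\Ka}-\kappa_{k,\La}$ in terms of $H$, even for $d=1$.
\item[(c)] Let $k\geq2$. Estimate (\ref{eq-S}) fails for every positive $q\notin[2,p]$. The left-hand side of (\ref{eq-F}) can be of order $\rho^{k/2}\sqrt H$, both as $H\to0$ and as $H\to\infty$.
\end{enumerate}
\end{prop}
\begin{proof}
We use constant transitions $\delta_x\Ka=\pi$ and $\delta_x\La=\nu$, and we write $\gamma:=\Na(0,1)$.

(a) For $\pi=\gamma$ and $\nu=\Na(0,s)$, the variances differ by $s-1$ and $2H=s-1-\log s$. Letting $s\to\infty$ gives $C_1\geq2$.

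For $C_2$ we use a spherical shell. Let $d\geq4$ and $r:=\sqrt{d-2}$. Let $\vartheta$ be uniform on the sphere of radius $r$ in $\RR^d$, and let $g\sim\gamma$ be independent of $\vartheta$. This sphere has Ricci curvature $1$. By the Bakry--\'Emery criterion and the Otto--Villani theorem~\cite{bgl,ov}, the law of $(g,\vartheta)$ satisfies $\TT_2(1)$ for the product Riemannian distance. Let $\ell$ be the projection of $\RR$ onto $[-\sqrt r,\sqrt r]$, and set
$$
\Phi(g,\vartheta):=(1+\ell(g)/r)\,\vartheta.
$$
For points of the sphere, $\Vert b_1\vartheta_1-b_2\vartheta_2\Vert^2=r^2(b_1-b_2)^2+b_1b_2\Vert\vartheta_1-\vartheta_2\Vert^2$. So $\Phi$ is $(1+r^{-1/2})$-Lipschitz, and the law $\pi$ of $\Phi(g,\vartheta)$ satisfies $\TT_2(\rho)$ with $\rho=(1+r^{-1/2})^2$.

For $u>0$, the law $\nu$ of $\Phi(g+u,\vartheta)$ satisfies $H\leq u^2/2$. Both covariance matrices are scalar, and
$$
\Vert\sigma_\nu-\sigma_\pi\Vert_F=d^{-1/2}\left|\EE(r+\ell(g+u))^2-\EE(r+\ell(g))^2\right|\longrightarrow2u\qquad(d\to\infty).
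$$
Hence $2u\leq C_1u^2/2+C_2u/\sqrt2$. Letting $u\to0$ gives $C_2\geq\sqrt8$.

(b) Take $\pi=\gamma$ and $\nu=(1-\epsilon)\gamma+\epsilon\,\Na(b,1)$, with $\epsilon=b^{-5/2}$ and $b\to\infty$. By convexity, $H\leq\epsilon b^2/2\to0$. The $k$-th cumulant of $\nu$ is $b^k$ times that of a Bernoulli variable with mean $\epsilon$, so it is equivalent to $b^{k-5/2}\to\infty$.

(c) Let $\mathrm{He}_k$ be the $k$-th Hermite polynomial, and choose a smooth compactly supported $f$ with $\gamma(f\,\mathrm{He}_k)=1$. For small $\epsilon>0$, the probability measure $\gamma_\epsilon\propto e^{\epsilon f}\gamma$ is $1/2$-strongly log-concave, so it satisfies $PI(2)$. Differentiating at $\epsilon=0$ gives $\kappa_k(\gamma_\epsilon)-\kappa_k(\gamma)\sim\epsilon$ and $\Ha(\gamma_\epsilon~|~\gamma)\sim\epsilon^2\var_\gamma(f)/2$. The cumulants of $\nu=\gamma_\epsilon^{\otimes d}$ and $\pi=\gamma^{\otimes d}$ are diagonal tensors. Therefore, uniformly in $d$,
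$$
H\asymp d\,\epsilon^2\qquad\mbox{and}\qquad\Vert\kappa_k(\nu)-\kappa_k(\pi)\Vert_{(p)}\asymp d^{1/p}\,\epsilon\qquad(p\geq2).
$$
Taking $d=1$ and $\epsilon\to0$ excludes $q<2$. Fixing $\epsilon$ and letting $d\to\infty$ excludes $q>p$. The case $p=2$ gives the last assertion.
\end{proof}

\section{Entropic optimal transport}

\subsection{Bridges and potentials}

We work in the setting of~\cite[Section 4]{dm}. The marginals are the probability measures $\mu(dx)=e^{-U(x)}dx$ and $\eta(dy)=e^{-V(y)}dy$. The reference transition $e^{-W(x,y)}dy$ is the Gaussian law $\Na(\alpha+\beta x,\tau)$, with $\alpha\in\RR^d$, $\beta$ invertible and $\tau$ positive definite. We set $\chi:=\tau^{-1}\beta$. The Sinkhorn potentials are defined by $V_0=0$ and
\begin{align*}
U_{2n}(x)=U_{2n+1}(x)&=U(x)+\log\int e^{-W(x,y)-V_{2n}(y)}\,dy,\\
V_{2n+1}(y)=V_{2n+2}(y)&=V(y)+\log\int e^{-W(x,y)-U_{2n+1}(x)}\,dx.
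\end{align*}
The Sinkhorn bridge $\Pa_n$ has density $e^{-U_n(x)-W(x,y)-V_n(y)}$. The Schr\"odinger bridge $P_{\mu,\eta}$ minimizes $\Ha(\cdot~|~\Pa_0)$ over the couplings of $\mu$ and $\eta$, and we assume that $H_0:=\Ha(P_{\mu,\eta}~|~\Pa_0)$ is finite. Its density has the same form, with a fixed point $(\UU,\VV)$ of the above recursion. We write $\Pa_{2n}=\mu\times\Ka_{2n}$ and $P_{\mu,\eta}=\mu\times\La_{\mu,\eta}$.

\subsection{Curvature conditions}

Assume that $U$ and $V$ are twice differentiable and that
\begin{equation}\label{curv}
\nabla^2U(x)\geq\big(a_u1_{\Vert x\Vert\geq\delta_u}-b_u1_{\Vert x\Vert<\delta_u}\big)I,\qquad
\nabla^2V(y)\geq\big(a_v1_{\Vert y\Vert\geq\delta_v}-b_v1_{\Vert y\Vert<\delta_v}\big)I,
\end{equation}
for some $a_u,a_v>0$ and $b_u,b_v,\delta_u,\delta_v\geq0$. Under these conditions, Theorem 4.1 of~\cite{dm}, which rests on~\cite{dp}, states that for $n\geq1$
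\begin{equation}\label{decay}
\Ha(P_{\mu,\eta}~|~\Pa_n)\leq(1+\varepsilon^{-1})^{-\lfloor n/2\rfloor}H_0\qquad\mbox{with}\qquad\varepsilon:=\Vert\chi\Vert_2^2\,\rho_u\rho_v.
\end{equation}
Here $\rho_u$ and $\rho_v$ are log-Sobolev constants that depend only on $(a_u,b_u,\delta_u)$ and $(a_v,b_v,\delta_v)$, respectively. We now check that Theorem~\ref{theo-1}(iii) applies with no further assumption.

\begin{lem}\label{lem-curv}
Let $\pi(dy)\propto e^{-F(y)-f(y)}dy$, where $F$ is $a$-strongly convex and $\sup f-\inf f\leq b$. Then $\pi$ satisfies $\TT_2(\varrho)$, $PI(\varrho)$ and $RS(\varrho)$ with $\varrho:=e^{2b}/a$.
\end{lem}
\begin{proof}
The first two inequalities follow from the theorems of Bakry--\'Emery, Holley--Stroock and Otto--Villani~\cite{bgl,ov}. Given $Y+\overline Y=s$, the variable $Y-\overline Y$ has an even density. This density is at most $e^{2b}$ times the probability density proportional to $z\mapsto e^{-F((s+z)/2)-F((s-z)/2)}$. The latter is even and $a/2$-strongly log-concave, so its Laplace transform is at most $e^{\Vert\theta\Vert^2/a}$. Integrating the nonnegative function $\cosh(\theta'z)-1$, we obtain
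$$
\EE\left(e^{\theta'(Y-\overline Y)}~|~Y+\overline Y=s\right)-1\leq e^{2b}\big(e^{\Vert\theta\Vert^2/a}-1\big)\leq e^{\varrho\Vert\theta\Vert^2}-1,
$$
which is (\ref{RS}).
\end{proof}

Choose a smooth compactly supported function $\varphi\geq0$ on $[0,\infty)$ such that $\varphi(s)=(a_v+b_v)s$ for $s\leq\delta_v$ and $d\varphi/ds\geq-a_v/2$ everywhere. Adding the bounded function $\int_0^{\Vert y\Vert}\varphi(s)ds$ to $V$ makes it $a_v/2$-strongly convex. Moreover, for $n\geq1$,
$$
V_{2n}(y)+W(x,y)-V(y)=\log\int e^{W(x,y)-W(z,y)-U_{2n-1}(z)}\,dz.
$$
This is a convex function of $y$, since the exponent is affine in $y$. The same holds with $(\UU,\VV)$ in place of $(U_{2n-1},V_{2n})$. Hence Lemma~\ref{lem-curv} applies to $\delta_x\Ka_{2n}$ and to $\delta_x\La_{\mu,\eta}$, with a constant $\varrho_v$ that depends only on $(a_v,b_v,\delta_v)$. When $\delta_v=0$ no perturbation is needed, and we take $\varrho_v=1/a_v$. We define $\varrho_u$ from $U$ in the same way.

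\subsection{Derivatives of Sinkhorn potentials}

\begin{cor}\label{cor-sink}
Under condition (\ref{curv}), for all $n\geq1$ and $k\geq1$ we have
\begin{align*}
\vertiii{\nabla^k(U_{2n}-\UU)}_{2,\mu}&\leq(k-1)!~\big(2\varrho_v\Vert\chi\Vert_2^2\big)^{k/2}\,(1+\varepsilon^{-1})^{-n/2}\,\sqrt{2H_0},\\
\vertiii{\nabla^k(V_{2n+1}-\VV)}_{2,\eta}&\leq(k-1)!~\big(2\varrho_u\Vert\chi\Vert_2^2\big)^{k/2}\,(1+\varepsilon^{-1})^{-n/2}\,\sqrt{2H_0}.
\end{align*}
\end{cor}
\begin{proof}
The quantity $W(x+z,y)-W(x,y)+y'\chi z$ does not depend on $y$. Therefore
$$
(U_{2n}-\UU)(x+z)-(U_{2n}-\UU)(x)=\Lambda_{\delta_x\Ka_{2n}}(\chi z)-\Lambda_{\delta_x\La_{\mu,\eta}}(\chi z).
$$
It follows that $U_{2n}-\UU$ is smooth and that
$$
\Vert\nabla^k(U_{2n}-\UU)(x)\Vert_F\leq\Vert\chi\Vert_2^k\,\Vert\kappa_{k,\Ka_{2n}}(x)-\kappa_{k,\La_{\mu,\eta}}(x)\Vert_F.
$$
Now apply (\ref{eq-R}) with $H=\Ha(P_{\mu,\eta}~|~\Pa_{2n})$, and then (\ref{decay}). The second estimate is obtained by exchanging the two coordinates, which replaces $\chi$ by $\chi'$.
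\end{proof}

For $k=2$, Corollary~\ref{cor-sink} strengthens the Hessian estimate (4.19) of~\cite{dm} from $\LL_1(\mu)$ to $\LL_2(\mu)$ and removes its trace factor. For $k\geq3$ it gives the same exponential rate for the higher derivatives, although $U$ and $V$ are only assumed to be twice differentiable.

\end{document}
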